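# Sharp complexity bounds of multiobjective trust-region methods with a limited number of reference points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region method of Villacorta et al. accepts a step when the maximum of the objectives decreases sufficiently. We let this maximum be measured from a reference point, which may be set at most $K$ times. For objectives with bounded Hessians and steps satisfying a Cauchy-type decrease condition, we determine the worst-case number of iterations that the best deterministic updating rule needs to find an $\epsilon$–Pareto critical point. It is $\Theta(\epsilon^{-2^K/(2^K-1)})$ for convex objectives with a bounded level set, and $\Theta(K\epsilon^{-2/K})$ for strongly convex objectives when $K\le\log\epsilon^{-1}$. The constants are independent of $K$. The lower bounds hold for two objectives, exact Hessians and Newton steps, in a dimension that grows with $\epsilon^{-1}$. Hence the bounds $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log\epsilon^{-1})$, stated by Garmanjani for $K=1$, cannot be secured in this framework with any bounded $K$. They require $\log_2\log\epsilon^{-1}-\mathcal O(1)$ and $\Omega(\log\epsilon^{-1})$ reference points, respectively, and these numbers suffice.

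**Keywords:** trust-region methods, multiobjective optimization, worst-case complexity, lower bounds, reference points

**AMS Subject Classification (2020):** 90C25, 90C29, 90C30, 90C60

## 1 Introduction

A descent method for several objectives has to decide when a trial point is better than the current one. One approach requires every objective to decrease, as in the steepest descent and Newton methods of [1, 2]. Another, taken by the trust-region method TRMP of [3], only requires a decrease in the largest objective. Both tests are discussed in [4]. Both are also instances of a test on $\max_i\{f_i(x)-r_i\}$, where $r$ is a *reference point* in the sense of [5]. The first moves $r$ to the current objective vector at every iteration, and the second never moves it.

We study how often $r$ has to move when solving

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1}$$

where each $f_i$ is smooth and convex. The criticality measure is

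$$\omega(x)=-\min_{\|d\|\le1}\max_i\nabla f_i(x)^\top d=\min\{\|v\|:v\in\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}\}.$$

By worst-case complexity (WCC) we mean the largest number of iterations needed to reach $\omega(x_k)\le\epsilon$, over all problems sharing the same constants.

For one nonconvex objective, the bound $\mathcal O(\epsilon^{-2})$ of steepest descent is essentially sharp [6]. For several nonconvex objectives, the same upper bound holds for TRMP [7]. Convexity improves the rates of methods that decrease all the objectives [8, 9]. It also gives an $\epsilon^{-1}$ bound on the cost of minimizing $\max_if_i$ by a trust-region method whose steps attain a fraction of the optimal decrease of a linearized model [10]. Lower bounds for multiobjective first-order methods are obtained in [11] by embedding hard single-objective problems.

The closest work is that of Garmanjani [12]. It states that TRMP, under a Cauchy-type decrease condition, has WCC $\mathcal O(\epsilon^{-1})$ in the convex case and $\mathcal O(\log\epsilon^{-1})$ in the strongly convex case. The proofs rest on [12, Lemma 3.1], according to which $\omega(x)$ is the norm of a subgradient of $\max_if_i$. This is true where all the objectives are equal, but not in general. For $f_{1,2}(x)=(x\pm1)^2/2$ and $x=1/2$, we have $\omega(x)=0$, while the only subgradient is $3/2$. We therefore use no result of [12].

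Setting $r=F(x)$ makes the shifted objectives equal at $x$, and so restores the lemma at that one point. This suggests asking how many such updates the bounds of [12] need. Under the assumptions of [12], we prove that the best deterministic rule using at most $K$ reference points has the following WCC, up to constants independent of $K$.

| | $K=1$ | $K=2$ | $K=3$ | general $K$ |
|---|---|---|---|---|
| convex | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ | $\epsilon^{-8/7}$ | $\epsilon^{-2^K/(2^K-1)}$ |
| strongly convex | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $K\epsilon^{-2/K}$, for $K\le\log\epsilon^{-1}$ |

The lower bounds are our main contribution. They allow the rule to choose both the times of the updates and the reference points adaptively. They hold for $m=2$ with exact Hessians and Newton steps, in high dimension. They also hold for Pareto–Cauchy steps, with $m=2$ in the strongly convex case and with $m$ depending on $\epsilon$ and $K$ in the convex case. We know of no earlier bounds in terms of the number of reference points.

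Several tools come from elsewhere. We use the resisting oracles of [13], build examples by interpolating prescribed iterates as in [6], and adapt the convex interpolation theorem of [14]. The upper bounds use the merit function of [9]. The doubly exponential thresholds in the convex case resemble the grids used for batched bandits [15].

Section 2 presents the algorithm and a counting lemma. Section 3 develops the construction behind all the lower bounds. Sections 4 and 5 treat the convex and strongly convex cases, and Section 6 lists some open questions.

**Notation.** Norms are Euclidean, $\operatorname{conv}$ is the convex hull, $I$ is the identity matrix, and $\log$ is the natural logarithm. We write $p_K=2^K/(2^K-1)$.

## 2 TRMP algorithm with reference points and some preliminary results

Given $r_k\in\mathbb R^m$ and a symmetric matrix $H_k$, let

$$\phi_k(x)=\max_i\{f_i(x)-r_{k,i}\},\qquad m_k(d)=\max_i\{f_i(x_k)-r_{k,i}+\nabla f_i(x_k)^\top d\}+\tfrac12d^\top H_kd .$$

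**Algorithm 2.1 (TRMP with reference points)**

**Step 0: Initialization.** Take $x_0$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. Set $k=0$.

**Step 1: Reference point.** Choose $r_k\in\mathbb R^m$.

**Step 2: Step calculation.** Choose $H_k$ and a step $d_k$ with $\|d_k\|\le\Delta_k$.

**Step 3: Acceptance test.** Let
$$\rho_k=\frac{\phi_k(x_k)-\phi_k(x_k+d_k)}{m_k(0)-m_k(d_k)}.$$
Set $x_{k+1}=x_k+d_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4: Radius update.** Choose $\Delta_{k+1}$ in $[\Delta_k,\gamma_3\Delta_k)$ if $\rho_k\ge\eta_2$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise. Increase $k$ by one and return to Step 1.

An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. An index $k$ is an *update* if $k=0$ or $r_k\ne r_{k-1}$.

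A *$K$-rule* is a deterministic procedure for choosing the reference points and radii that makes at most $K$ updates. It may use $\epsilon$, the problem constants, and the values, gradients and Hessians at all points visited so far, including $x_k$. The original TRMP has $r_k\equiv0$, and so $K=1$.

The following assumptions correspond to those of [12].

**Assumption 2.1** *Each $f_i$ is convex, bounded below and twice continuously differentiable, with $\|\nabla^2f_i(x)\|\le L$ for all $x$.*

**Assumption 2.2** *There are $\kappa_H\ge0$ and $\kappa_d\in(0,1)$ such that, for all $k$, $\|H_k\|\le\kappa_H$ and*
$$m_k(0)-m_k(d_k)\ge\kappa_d\,\omega(x_k)\min\Big\{\frac{\omega(x_k)}{1+\|H_k\|},\Delta_k\Big\}.$$

**Assumption 2.3** *The set $\mathcal L=\{x:\max_if_i(x)\le\max_if_i(x_0)\}$ has diameter at most $D$.*

**Assumption 2.4** *Each $f_i$ is strongly convex with modulus $\mu>0$.*

Two standard steps will appear in the lower bounds. The *Pareto–Cauchy step* minimizes $m_k$, within the trust region, along $-v$, where $v$ is the vector attaining $\omega(x_k)$. The *Newton step* minimizes

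$$q_k(d)=\max_i\nabla f_i(x_k)^\top d+\tfrac12d^\top H_kd$$

over the trust region. When $H_k$ is the Hessian of every objective and the constraint is inactive, this is the direction of [2]. We have $m_k(0)-m_k(d)\ge-q_k(d)$. Minimizing $q_k$ along $-v$ then shows that both steps satisfy the decrease condition of Assumption 2.2 with $\kappa_d=1/2$.

The first lemma bounds the decrease available after setting $r=F(x)$, which is

$$\Gamma(x)=\sup_{y}\min_i\{f_i(x)-f_i(y)\}.$$

**Lemma 2.1** *Let Assumption 2.1 hold. Under Assumption 2.3, $\Gamma(x)\le D\omega(x)$ for $x\in\mathcal L$. Under Assumption 2.4, $\Gamma(x)\le\omega(x)^2/(2\mu)$ for all $x$.*

**Proof.** Average the objectives with the weights attaining $\omega(x)$. With $\mu=0$ in the convex case, this gives
$$\min_i\{f_i(x)-f_i(y)\}\le\omega(x)\|x-y\|-\tfrac\mu2\|x-y\|^2 .$$
If $x\in\mathcal L$, the left side is positive only for $y\in\mathcal L$. Both claims follow. ■

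The upper bounds use the following *threshold rule*. Fix $\epsilon_0>\dots>\epsilon_K=\epsilon$ with $\epsilon_0\ge1$. Let $k_0=0$ and, for $j\ge1$, let $k_j$ be the first index with $\omega(x_{k_j})\le\epsilon_j$. Set $r_k=F(x_k)$ if $k\in\{k_0,\dots,k_{K-1}\}$, and $r_k=r_{k-1}$ otherwise. The radii may be chosen in any way allowed by Step 4.

Constants in the upper bounds may depend on the algorithmic parameters, the constants in the assumptions and $\bar\omega=\max\{1,\omega(x_0)\}$. They do not depend on $\epsilon$, $K$, $m$ or $n$.

**Lemma 2.2** *Let Assumptions 2.1 and 2.2 hold and let $\epsilon\in(0,1)$. Put $\nu=1$ under Assumption 2.3, or $\nu=2$ under Assumption 2.4. Then the threshold rule satisfies*
$$k_K=\mathcal O\Big(1+\log\epsilon^{-1}+\sum_{j=1}^K\frac{\epsilon_{j-1}^\nu}{\epsilon_j^2}\Big).$$

**Proof.** For any $r_k$, we have $|\phi_k(x_k+d_k)-m_k(d_k)|\le(L+\kappa_H)\Delta_k^2/2$. By Assumption 2.2, iteration $k$ is therefore very successful whenever $\Delta_k\le\kappa_0\omega(x_k)$, where $\kappa_0=\kappa_d(1-\eta_2)/(1+L+\kappa_H)$. Let $\kappa_1=\min\{\Delta_0/\bar\omega,\gamma_1\kappa_0\}$. Induction gives $\Delta_k\ge\kappa_1\epsilon_j$ for all $k<k_j$.

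For $k_{j-1}\le k<k_j$, the function $\phi_k$ does not change. It vanishes at $x_{k_{j-1}}$ and has infimum $-\Gamma(x_{k_{j-1}})$. Each successful iteration in this range reduces it by at least $\eta_1\kappa_d\kappa_1\epsilon_j^2$.

Moreover, $F(x_k)\le r_k\le F(x_0)$ componentwise for all $k$, so $x_k\in\mathcal L$. Since $\omega(x_{k_{j-1}})\le\bar\omega\epsilon_{j-1}$, Lemma 2.1 shows that the range contains $\mathcal O(\epsilon_{j-1}^\nu/\epsilon_j^2)$ successful iterations.

Finally, if $k<k_K$ and $S$ of the first $k$ iterations are successful, then $\kappa_1\epsilon\le\Delta_k\le\Delta_0\gamma_3^S\gamma_2^{k-S}$. Thus $k=\mathcal O(1+S+\log\epsilon^{-1})$. ■

## 3 A resisting oracle for TRMP algorithm

We shall prescribe the data at the iterates first and find the objectives afterwards. The next lemma is a variant of the interpolation theorem of [14] that also prescribes Hessians.

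**Lemma 3.1** *Let $(x_k,f_k,g_k,H_k)$, $0\le k\le N$, satisfy $0\preceq H_k\prec LI$ and*
$$f_l-f_k-g_k^\top(x_l-x_k)>\frac{\|g_l-g_k\|^2}{2L}\qquad(k\ne l).\tag{2}$$
*Then there is a convex $C^\infty$ function $f$, bounded below and with $\nabla^2f\preceq LI$, that has value $f_k$, gradient $g_k$ and Hessian $H_k$ at each $x_k$. The diameter of $\{f\le f_0\}$ is bounded in terms of $L$, $\max\|x_k\|$ and $\max\|g_k\|$ only.*

**Proof.** Let $p_k=x_k-g_k/L$ and $A_k(p)=f_k-\|g_k\|^2/(2L)+g_k^\top(p-p_k)$. Condition (2) says that $A_l(p_l)>A_k(p_l)$ for $k\ne l$.

Let $Q_k=LH_k(LI-H_k)^{-1}$, and let $\chi_k$ be the infimal convolution of $\frac12(p-p_k)^\top Q_k(p-p_k)$ with $\kappa\|\cdot\|$. It is convex, nonnegative and $\kappa$-Lipschitz, and it equals the quadratic near $p_k$. Define $\psi=\max_k(A_k+\chi_k)$ on the ball about the origin of radius $\varrho=1+\max\|p_k\|$, and $\psi=+\infty$ outside. For small $\kappa>0$, we have $\psi=A_k+\chi_k$ near $p_k$.

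The Moreau envelope $\min_p\{\psi(p)+\frac L2\|x-p\|^2\}$ is convex and has an $L$-Lipschitz gradient. The minimizing $p$ is continuous in $x$ and equals $p_k$ at $x_k$. Hence, near $x_k$, the envelope is the quadratic with data $(f_k,g_k,H_k)$. These neighborhoods can be kept fixed under small changes of the $f_k$.

Now convolve with a smooth radial probability density of small support. Near $x_k$ this only adds a constant, which depends on $H_k$ and tends to zero with the support. Subtracting it from $f_k$ beforehand gives the required $f$. By Jensen's inequality,
$$f(x)\ge f_0-1-\frac{\|g_0\|^2}{2L}-2\varrho\|g_0\|+\frac L2\max\{\|x\|-\varrho,0\}^2,$$
which proves the remaining claims. ■

In our examples the objectives form two groups, and one coordinate transfers value between them. While one group leads the other, the acceptance test sees only the leading group. At a *spending* index, the transfer lowers that group and uses up some of its lead. At a *saving* index, all the objectives decrease and the lead grows. An update can cancel the lead, which must then be rebuilt.

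From now on,
$$\delta=(1-\eta_2)/8,\qquad\theta=1-5\delta .$$

Fix integers $N$ and $P$, a Euclidean space $Z$, a point $z_0\in Z$ and numbers $h_{p,0}$, $1\le p\le P$. For each $k=0,\dots,N$, knowing which of $0,\dots,k-1$ are updates, a *strategy* chooses

- a label, saving or spending, and a width $w_k>0$;
- vectors $g_{p,k}\in Z$ and a vector $u_k\in\operatorname{conv}\{g_{1,k},\dots,g_{P,k}\}$;
- a point $z_{k+1}\in\{z_k-u_k,\,z_k\}$.

We then set $h_{p,k+1}=h_{p,k}+g_{p,k}^\top(z_{k+1}-z_k)$.

**Definition 3.1** *A strategy is admissible if the following conditions hold, for all $p$ and all indices up to $N$, whenever there are at most $K$ updates.*

*(C1) The widths are nonincreasing, $3w_0\le\Delta_0$ and $\sum_kw_k^2\le\delta$.*

*(C2) $h_{p,l}\ge h_{p,k}+g_{p,k}^\top(z_l-z_k)$ for all $k,l$.*

*(C3) $\|z_k\|\le25$, $\|g_{p,k}\|\le1$, $\|u_k\|\le2w_k$, and $\|g_{p,l}-g_{p,k}\|\le20w_k$ for $k<l$.*

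*(C4) The increment $h_{p,k+1}-h_{p,k}$ equals $-4w_k^2$ if $k$ is saving, and has absolute value at most $\delta w_k^2/2$ if $k$ is spending.*

*(C5) If $l\ge1$ is spending and $k$ is the last update with $k<l$, then*
$$2\sum_{\substack{k<i\le l\\ i\text{ spending}}}w_i^2\le\delta(w_k^2-w_{k+1}^2)+\frac12\sum_{\substack{k<i<l\\ i\text{ saving}}}w_i^2 .$$

By the *Newton version* of Algorithm 2.1 we mean the one that takes Newton steps, with $H_k$ any convex combination of the Hessians $\nabla^2f_i(x_k)$. The next theorem turns a strategy into a hard problem for it.

**Theorem 3.1** *For every admissible strategy and every $K$-rule, there is a problem with $m=2P$ and $\omega(x_0)\le1$ that satisfies Assumptions 2.1 and 2.3, with $L$ and $D$ depending only on $\delta$, and on which the Newton version has $\omega(x_k)\ge w_k$ for $0\le k\le N$. Furthermore:*

*(i) iterations $0,\dots,N-1$ are very successful, and at each of $x_0,\dots,x_N$ all the objectives have the same Hessian, with eigenvalues in $[1/6,6]$;*

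*(ii) if $z_{k+1}=z_k-u_k$ for all $k$, this Hessian is $I$ and the steps are also Pareto–Cauchy steps;*

*(iii) if $Z=\{0\}$, the objectives can be taken strongly convex with $\mu=\delta/2$.*

**Proof.** *The data.* Write $x=(s,y,z)\in\mathbb R\times\mathbb R^{N+2}\times Z$, and let $e_0,\dots,e_{N+1}$ be the unit vectors of the second factor. The objectives are indexed by $(\sigma,p)$, with $\sigma=\pm1$. A sign $\sigma_k$, specified below, marks the leading group. Put
$$\tau_k=\begin{cases}-\sigma_k\theta w_k^2&\text{if $k$ is spending},\\ \ \ \,\sigma_k\theta w_k^2&\text{if $k$ is saving}.\end{cases}$$
Starting from $x_0=(0,0,z_0)$, define
$$d_k=\big(\tau_k,\;w_k(e_{k+1}-e_k),\;z_{k+1}-z_k\big),\qquad x_{k+1}=x_k+d_k .$$
By (C1), $|s_k|\le\delta$ for $k\le N+1$.

Let $\beta_{\sigma,0}=0$. Let $\beta_{\sigma,k+1}-\beta_{\sigma,k}$ be $\delta(w_k^2-w_{k+1}^2)$ if $\sigma=-\sigma_{k+1}$, and zero otherwise. Let $R_{\sigma,k}=2\theta w_k^2$ if $k$ is spending and $\sigma=-\sigma_k$, and $R_{\sigma,k}=0$ otherwise. We prescribe

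$$\begin{aligned}
f_{\sigma p}(x_k)&=\tilde f_{\sigma p,k}+R_{\sigma,k},\qquad \tilde f_{\sigma p,k}=\sigma s_k+\tfrac12s_k^2+h_{p,k}+\delta w_k^2-\beta_{\sigma,k},\\
\nabla f_{\sigma p}(x_k)&=\big(\sigma+s_k,\;a_{\sigma p,k}w_ke_k-w_ke_{k+1},\;g_{p,k}\big),
\end{aligned}$$

where
$$a_{\sigma p,k}w_k^2=w_k^2+(\sigma+s_{k+1})\tau_k+(g_{p,k}-u_k)^\top(z_{k+1}-z_k).\tag{3}$$

Take $\sigma_0=1$. If $k$ is not an update, let $\sigma_{k+1}=\sigma_k$. If it is, let $\sigma_{k+1}$ be a sign $\sigma$ maximizing
$$\max_p\{\sigma s_{k+1}+h_{p,k+1}-\beta_{\sigma,k}-r_{k,\sigma p}\}.$$
The data at $x_k$, including the Hessian given below, are thus fixed before the rule chooses $r_k$.

*The steps.* Average the gradients at $x_k$, using the weights $(1-\sigma s_{k+1})/2$ in $\sigma$ and the weights that define $u_k$ in $p$. By (3), the average of $a_{\sigma p,k}$ is $1$. Hence
$$v_k=\big(-\tau_k,\;w_k(e_k-e_{k+1}),\;u_k\big)$$
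lies in the convex hull of the gradients. Equation (3) also gives
$$\nabla f_{\sigma p}(x_k)^\top d_k=v_k^\top d_k\quad\text{for all }(\sigma,p).\tag{4}$$
Every gradient has component $-w_k$ along $e_{k+1}$, so $w_k\le\omega(x_k)\le\|v_k\|\le\sqrt7w_k\le1$.

If $z_{k+1}=z_k-u_k$, we prescribe the common Hessian $H_k=I$. Otherwise $\bar u=(0,0,u_k)$ is orthogonal to $d_k$, and we prescribe $H_k=B^\top B$ with $B=I-d_k\bar u^\top/\|d_k\|^2$. Since $\|\bar u\|\le\sqrt2\|d_k\|$, both $B$ and $B^{-1}$ have norm at most $1+\sqrt2$. In either case the eigenvalues of $H_k$ lie in $[1/6,6]$ and $H_kd_k=-v_k$.

Together with (4), this shows that $d_k$ is the unconstrained minimizer of $q_k$. As $\|d_k\|\le3w_0\le\Delta_0$, it is the Newton step provided all earlier iterations were very successful. For every $r_k$, the predicted decrease is
$$\Pi_k=-\tfrac12v_k^\top d_k=w_k^2+\tfrac12\tau_k^2-\tfrac12u_k^\top(z_{k+1}-z_k).$$
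By (C4), it is at most $(1+\delta)w_k^2$ if $k$ is spending, and at most $(3+\delta)w_k^2$ if $k$ is saving.

In case (ii), $d_k=-v_k$, and (4) shows that $v_k$ attains $\omega(x_k)$. Moreover, $m_k(\alpha d_k)=m_k(0)-(\alpha-\alpha^2/2)\|v_k\|^2$. Thus $d_k$ is also the Pareto–Cauchy step.

*The acceptance test.* Since $|s_{k+1}^2-s_k^2|/2\le\delta w_k^2$, we have
$$\tilde f_{\sigma p,k+1}-f_{\sigma p}(x_k)\le\sigma\tau_k-R_{\sigma,k}+\delta w_k^2+h_{p,k+1}-h_{p,k}.$$
If $k$ is spending, then $\sigma\tau_k-R_{\sigma,k}=-\theta w_k^2$ for both signs, so the right side is at most $-(1-7\delta)w_k^2$. If $k$ is saving, it is at most $-(3+4\delta)w_k^2$. As $\eta_2=1-8\delta$, both cases give
$$\tilde f_{\sigma p,k+1}\le f_{\sigma p}(x_k)-\eta_2\Pi_k\quad\text{for all }(\sigma,p).\tag{5}$$

It remains to see that the terms $R_{\sigma,l}$ do not affect $\phi_{l-1}(x_l)$. They vanish if $l$ is saving. For $l\ge1$, define the lead
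$$\Lambda_l=\max_p\{\tilde f_{\sigma_lp,l}-r_{l-1,\sigma_lp}\}-\max_p\{\tilde f_{(-\sigma_l)p,l}-r_{l-1,(-\sigma_l)p}\}.$$
If $k$ is an update, the choice of $\sigma_{k+1}$ gives $\Lambda_{k+1}\ge\delta(w_k^2-w_{k+1}^2)$. If $i$ is not an update, (C4) gives
$$\Lambda_{i+1}-\Lambda_i\ge\begin{cases}-(2\theta+\delta)w_i^2\ge-2w_i^2&\text{if $i$ is spending},\\ 2\theta w_i^2\ge w_i^2/2&\text{if $i$ is saving}.\end{cases}$$
By (C5), $\Lambda_l\ge2w_l^2\ge R_{-\sigma_l,l}$ at every spending index $l\ge1$. Hence $\phi_{l-1}(x_l)$ can be computed from the numbers $\tilde f_{\sigma p,l}$, and (5) yields $\rho_{l-1}\ge\eta_2$.

*Interpolation.* Fix $(\sigma,p)$ and omit it from the notation. By (3) and (C4), $a_kw_k^2$ differs from $w_k^2+\sigma\tau_k$ by at most $2\delta w_k^2$. Therefore
$$R_k+3\delta w_k^2\le a_kw_k^2\le2w_k^2.\tag{6}$$
For $k<l$, we have $0\le\beta_l-\beta_k\le\delta w_k^2$ and
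$$y_l-y_k=-w_ke_k+\sum_{k<i<l}(w_{i-1}-w_i)e_i+w_{l-1}e_l .$$
All coefficients except the first are nonnegative, and they sum to $w_k$. Put $E=(s_l-s_k)^2+w_k^2$. From (C2) and (6),

$$\begin{aligned}
f(x_l)-f(x_k)-\nabla f(x_k)^\top(x_l-x_k)&\ge\tfrac12(s_l-s_k)^2-2\delta w_k^2-R_k+a_kw_k^2\ge\delta E,\\
f(x_k)-f(x_l)-\nabla f(x_l)^\top(x_k-x_l)&\ge\tfrac12(s_l-s_k)^2+\delta w_k^2-\delta w_l^2-R_l+a_lw_lw_{l-1}\ge\delta E.
\end{aligned}$$

By (C3) and (6), $\|\nabla f(x_l)-\nabla f(x_k)\|^2\le420E$. Lemma 3.1 thus applies with $L=300/\delta$. The points and gradients are bounded by absolute constants, and $\mathcal L\subset\{f_i\le f_i(x_0)\}$ for an objective that is largest at $x_0$. So $D$ depends only on $\delta$.

If $Z=\{0\}$, then $\|x_l-x_k\|^2\le2E$. Subtract the data of $\frac\delta4\|x\|^2$. The two gaps above remain at least $\delta E/2$, and the squared gradient differences are at most $25E$. Apply Lemma 3.1 with constant $100/\delta$ and add the quadratic back. This proves (iii), and strong convexity bounds $D$.

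Finally, the rule is deterministic, so its run on the interpolating functions is the run just constructed. ■

## 4 WCC of TRMP algorithm under convexity

We begin with the upper bound, which follows from a suitable choice of thresholds.

**Theorem 4.1** *Let Assumptions 2.1, 2.2 and 2.3 hold. For every $K\ge1$ and $\epsilon\in(0,1)$, a threshold rule with at most $K$ updates reaches $\omega(x_k)\le\epsilon$ in $\mathcal O(\epsilon^{-p_K})$ iterations.*

**Proof.** Let $T=\epsilon^{-p_K}$ and $\epsilon_j=2^{K-j}T^{2^{-j}-1}$. These numbers decrease from $2^K$ to $\epsilon$, and $\epsilon_{j-1}/\epsilon_j^2=2^{j-K+1}T$. The sum in Lemma 2.2 is therefore at most $4T$. ■

The next theorem shows that no $K$-rule does better, even for two objectives.

**Theorem 4.2** *There are $L,D,c,\bar\epsilon>0$, depending only on $\eta_2$ and $\Delta_0$, with the following property. For every $\epsilon\in(0,\bar\epsilon)$, $K\ge1$ and $K$-rule, there is a problem with $m=2$ and $\omega(x_0)\le1$, satisfying Assumptions 2.1 and 2.3, on which the Newton version needs at least $c\,\epsilon^{-p_K}$ iterations to reach $\omega(x_k)\le\epsilon$.*

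**Proof.** Let
$$\bar\epsilon=\min\{\delta/300,\Delta_0/6\},\qquad T=(\bar\epsilon/\epsilon)^{p_K},\qquad N=\lfloor T\rfloor .$$
Since $T\ge\bar\epsilon^2\epsilon^{-p_K}$, Theorem 3.1 reduces the claim to finding an admissible strategy with $P=1$ and all widths larger than $\epsilon$.

Take $Z=\mathbb R$, $z_0=0$, $h_{1,0}=0$ and $g_{1,k}=u_k=-2w_k$. Let $z_{k+1}=z_k+2w_k$ at saving indices and $z_{k+1}=z_k$ at spending indices. Then (C4) holds. If (C1) holds, the points $z_k$ and the slopes $g_{1,k}$ are nondecreasing, which gives (C2). In that case (C3) reduces to $z_k\le25$. It remains to choose the labels and widths.

*Case 1: $T^{2^{-K}}<80/\sqrt\delta$.* Then $T=(\bar\epsilon/\epsilon)T^{2^{-K}}\le1/\epsilon$. Let every index be saving, with width $2\epsilon$. We get $\sum_kw_k^2\le8\epsilon\le\delta$, $3w_0\le\Delta_0$ and $z_k\le8$. Condition (C5) is vacuous.

*Case 2: $T^{2^{-K}}\ge80/\sqrt\delta$.* Define $b_j=\bar\epsilon\,2^{j-K}T^{2^{-j}-1}$ for $0\le j\le K$. For $j\ge1$, let
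$$V_j=\frac{b_{j-1}}{20},\qquad W_j=\frac{2b_j}{\sqrt\delta},\qquad n_j=\Big\lceil\frac{4TW_j^2}{V_j^2}\Big\rceil,\qquad U_j=4n_jV_j^2 .$$
Here $b_K=\epsilon$ and $b_j/b_{j-1}=2T^{-2^{-j}}\le\sqrt\delta/40$. Hence
$$V_1\ge W_1\ge V_2\ge\dots\ge V_K\ge W_K>\epsilon .$$

Index $0$ is saving, with width $V_1$. After the $j$th update, the next $n_j$ indices are saving with width $V_j$, and the following ones are spending with width $W_j$. This schedule runs up to and including the next update, where it is abandoned.

There are at most $T$ spending indices, and $2TW_j^2\le n_jV_j^2/2$. This proves (C5). Next, $U_j\le64Tb_j^2/\delta+b_{j-1}^2/100$ and $Tb_j^2/b_{j-1}=\bar\epsilon\,2^{j-K+1}$. Therefore
$$\sum_{j=1}^K\frac{U_j}{b_{j-1}}\le\frac{256\bar\epsilon}{\delta}+\frac{\bar\epsilon}{100}\le1.\tag{7}$$
It follows that
$$\sum_kw_k^2\le V_1^2+\frac14\sum_jU_j+TW_1^2\le\sum_jU_j\le b_0\le\delta .$$
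Also $3V_1\le\Delta_0$, so (C1) holds. Finally,
$$z_k\le\sum_{i\text{ saving}}2w_i\le2V_1+10\sum_j\frac{U_j}{b_{j-1}}\le11.\tag{8}$$
The strategy is admissible. ■

In this example, the Hessians keep the Newton step from moving in $z$ at spending indices. A Pareto–Cauchy step cannot be steered in this way. We now obtain the same bound with identity Hessians, by letting many objectives take turns in determining the direction.

**Theorem 4.3** *Theorem 4.2 remains true for Pareto–Cauchy steps with $H_k=I$, if $m$ is allowed to depend on $\epsilon$ and $K$. The matrix $I$ is then the Hessian of every objective at the iterates concerned.*

**Proof.** By Theorem 3.1(ii), we need an admissible strategy with $z_{k+1}=z_k-u_k$ for all $k$. Case 1 above already has this property. In Case 2 we keep the labels and widths, and hence (C1) and (C5), and replace the rest.

*Blocks.* The space $Z$ consists of one coordinate $t$, with unit vector $e_t$, and $K$ blocks. Within block $j$, we write $\zeta_0,\dots,\zeta_{N+1}$ for the coordinates and $\hat e_0,\dots,\hat e_{N+1}$ for the unit vectors. The block owns one index $p$ for each of the linear forms
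$$\psi_p(\zeta)=\pm2b_j\zeta_i,\qquad1\le i\le N+1.$$
Thus $P=2K(N+1)$. Let $\ell_j$ be the least positive integer multiple of $b_j$ such that $b_j\ell_j\ge\sum_{i>j}U_i$. By (7) and $b_j\le b_{j-1}/2$, we have $\sum_j\ell_j\le3$. Initially $t=0$, block $j$ is at $\ell_j\hat e_1$, and $h_{p,0}=\psi_p(\ell_j\hat e_1)$.

We call the spending indices of width $W_j$ *stage $j$*. If this stage is nonempty, block $j$ is *retired* from the first saving index after it onwards. Block $K$ is never retired. For a block that is not retired we set, with one exception below,
$$g_{p,k}=\nabla\psi_p-\alpha_ke_t,\tag{9}$$
where $\alpha_k>0$ is common to all such blocks.

*Spending indices.* During stage $j$, let $\alpha_k=b_j$. Block $j$ follows the polygonal path through $\ell_j\hat e_1,\ell_j\hat e_2,\dots$, using steps $b_j(\hat e_{q+1}-\hat e_q)$ on the $q$th edge. For such a step, the exception to (9) is the index $p$ with $\psi_p=-2b_j\zeta_{q+1}$. It receives
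$$g_{p,k}=u_k=b_j(\hat e_q-\hat e_{q+1}).\tag{10}$$
Formulas (9) and (10) give the same increment of $h_{p,k}$ along this step. All increments have absolute value at most $2b_j^2=\delta W_j^2/2$, as (C4) requires, and $\|u_k\|\le2w_k$.

*Retired blocks.* Let $q$ be the last edge used in stage $j$, and let $\xi_j=\hat e_0+\hat e_q+2\hat e_{q+1}$. Once the block is retired, its indices receive the constant vectors
$$g_{p,k}=\nabla\psi_p-\big(b_j+\psi_p(\xi_j)\big)\hat e_0,\tag{11}$$
which satisfy $g_{p,k}^\top\xi_j=-b_j$. Their convex hull contains $-b_j\xi_j/6$. Indeed, $-b_j(\hat e_q+2\hat e_{q+1})/6$ is a convex combination of the vectors $\nabla\psi_p$, and the remaining coordinate is determined by the inner product with $\xi_j$.

*Saving indices.* Define $\alpha_k$ and $u_k$ by
$$\frac1{\alpha_k^2}+\sum_{j\text{ retired}}\frac6{b_j^2}=\frac1{4w_k^2},\qquad u_k=-4w_k^2\Big(\frac{e_t}{\alpha_k}+\sum_{j\text{ retired}}\frac{\xi_j}{b_j}\Big).$$
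If $w_k=V_i$, all retired blocks have $j\le i-1$. The first sum is then at most $8/b_{i-1}^2$, while $1/(4w_k^2)=100/b_{i-1}^2$. Hence
$$2w_k=b_{i-1}/10\le\alpha_k\le b_{i-1}/9.\tag{12}$$
The value $\alpha_k$ is constant while the width is $V_i$, so the whole sequence $(\alpha_k)$ is nonincreasing.

The convex hull of the vectors of block $K$ contains $-\alpha_ke_t$. The vector $u_k$ is the convex combination of this vector and the vectors $-b_j\xi_j/6$, with weights $4w_k^2/\alpha_k^2$ and $24w_k^2/b_j^2$. By (9) and (11), $g_{p,k}^\top u_k=4w_k^2$ for every $p$. This proves (C4) and gives $\|u_k\|=2w_k$.

*Condition (C2).* Let $\pi_0=0$ and $\pi_{k+1}=\pi_k-\alpha_k(t_{k+1}-t_k)$. As $t_k$ is nondecreasing and $\alpha_k$ is nonincreasing,
$$\pi_l\ge\pi_k-\alpha_k(t_l-t_k)\quad\text{for all }k,l.\tag{13}$$
Fix $p$ in block $j$, and write $b=b_j$ and $\ell=\ell_j$. Let $k^*$ be the index at which the block is retired, with $k^*=\infty$ if there is none. For $l\le k^*$, we have $h_{p,l}=\pi_l+\psi_p(z_l)$. If stage $j$ is empty, (13) proves (C2).

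Otherwise let $\pi^*$ be the value of $\pi_k$ during that stage. The affine functions $h_{p,k}+g_{p,k}^\top(z-z_k)$ arising from (9), (10) and (11) are, respectively,

$$\begin{aligned}
A(z)&=\pi_k-\alpha_k(t-t_k)+\psi_p(\zeta),\\
A_i(z)&=\pi^*+b(\zeta_i-\zeta_{i+1}-\ell)=\pi^*+\psi_p(\zeta)-b(\ell-\zeta_i-\zeta_{i+1}),\\
A^*(z)&=\pi^*+\psi_p(\zeta)-\big(b+\psi_p(\xi_j)\big)\zeta_0 .
\end{aligned}$$

The second occurs only if $\psi_p=-2b\zeta_{i+1}$ and edge $i$ was used.

Suppose $l\le k^*$. Then $\pi_l\ge\pi^*$, and at $z_l$ we have $\zeta_0=0$ and $\zeta_i+\zeta_{i+1}\le\ell$. Together with (13), this shows that all three functions are at most $h_{p,l}$ at $z_l$.

Suppose $l>k^*$, and write $h_{p,l}=h_{p,k^*}-U$. Then $0\le U\le\sum_{i>j}U_i\le b\ell$. Between $k^*$ and $l$ the block moves by $(U/b)\xi_j$, and $t$ increases by at least $9U/b$, by (12). Along this displacement:

- $A$ changes by at most $-9U+4U\le-U$, because $\alpha_k\ge b$ for $k<k^*$;
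- $A^*$, $A_q$ and $A_{q-1}$ change by exactly $-U$;
- for $i\le q-2$, $A_i$ stays equal to $h_{p,k^*}-b\ell$.

Each of them is therefore at most $h_{p,l}$ at $z_l$, which proves (C2).

*Condition (C3).* By (8) and (12), $t_k\le11$. Block $j$ has norm at most $(1+\sqrt6)\ell_j$, so $\|z_k\|\le23$. The $t$-component of $g_{p,k}$ lies in $[-3w_k,0]$, and its block component has norm at most $6b_j$. In particular, $\|g_{p,k}\|\le1$. The block component can change after index $k$ only if stage $j$ is nonempty and $k<k^*$. In that case $w_k\ge W_j\ge b_j$. Hence $\|g_{p,l}-g_{p,k}\|\le15w_k$ for $l>k$. ■

Since $\epsilon^{-p_K}=\epsilon^{-1}\exp\big(\log\epsilon^{-1}/(2^K-1)\big)$, Theorems 4.1 and 4.2 determine the number of reference points that an $\mathcal O(\epsilon^{-1})$ bound requires.

**Corollary 4.1** *Under Assumptions 2.1, 2.2 and 2.3, a WCC of $\mathcal O(\epsilon^{-1})$ can be guaranteed by $K(\epsilon)$-rules, for all values of the problem constants, if and only if $K(\epsilon)\ge\log_2\log\epsilon^{-1}-\mathcal O(1)$ as $\epsilon\to0$.*

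## 5 WCC of TRMP algorithm under strong convexity

Under strong convexity, geometric thresholds are the appropriate choice.

**Theorem 5.1** *Let Assumptions 2.1, 2.2 and 2.4 hold. For every $K\ge1$ and $\epsilon\in(0,1)$, a threshold rule with at most $K$ updates reaches $\omega(x_k)\le\epsilon$ in $\mathcal O(K\epsilon^{-2/K})$ iterations.*

**Proof.** Apply Lemma 2.2 with $\epsilon_j=\epsilon^{j/K}$, and note that $\log\epsilon^{-1}\le K\epsilon^{-2/K}$. ■

The matching lower bound needs no saving indices, because the lead is created by the drop in width after each update.

**Theorem 5.2** *There are $L,\mu,c,\bar\epsilon>0$, depending only on $\eta_2$ and $\Delta_0$, with the following property. For every $\epsilon\in(0,\bar\epsilon)$, $1\le K\le\log\epsilon^{-1}$ and $K$-rule, there is a problem with $m=2$ and $\omega(x_0)\le1$, satisfying Assumptions 2.1 and 2.4, on which the Newton version needs at least $cK\epsilon^{-2/K}$ iterations to reach $\omega(x_k)\le\epsilon$. During these iterations $H_k=I$, and the steps are also Pareto–Cauchy steps.*

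**Proof.** Take $P=1$ and $Z=\{0\}$, and let every index be spending. Conditions (C2)–(C4) are then trivial. Let $w_0^2=\bar\epsilon=\min\{\delta/2,\Delta_0^2/9\}$. For a parameter $T\ge1$, define
$$w_{k+1}^2=\begin{cases}\dfrac{\delta}{5T}\,w_k^2&\text{if $k$ is an update},\\[2mm] \Big(1-\dfrac1{2T}\Big)w_k^2&\text{otherwise}.\end{cases}$$
If $k$ is the last update before $l$, then
$$2\sum_{k<i\le l}w_i^2\le4Tw_{k+1}^2=\tfrac45\delta w_k^2\le\delta(w_k^2-w_{k+1}^2),$$
which is (C5). Summing over the updates gives $\sum_kw_k^2\le2w_0^2\le\delta$, so (C1) holds. The strategy is admissible for every $N$, and all parts of Theorem 3.1 apply.

Let $c_1=\delta w_0^2/15$. We distinguish two cases.

*Case 1: $c_1\epsilon^{-2/K}\ge1$.* Take $T=c_1\epsilon^{-2/K}$. Since $1-1/(2T)\ge e^{-1/T}$, every $k\le KT$ satisfies
$$w_k^2\ge w_0^2\Big(\frac{\delta}{5eT}\Big)^K>w_0^{2-2K}\epsilon^2\ge\epsilon^2 .$$
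More than $c_1K\epsilon^{-2/K}$ iterations are therefore needed.

*Case 2: $c_1\epsilon^{-2/K}<1$.* Take $T=1$. For $k\le\log\epsilon^{-1}/\log(5/\delta)$, we have $w_k^2\ge w_0^2(\delta/5)^k\ge w_0^2\epsilon>\epsilon^2$. Moreover, $\log\epsilon^{-1}\ge K>c_1K\epsilon^{-2/K}$.

In both cases the claim holds with $c=c_1/\log(5/\delta)$. ■

With $\lambda=K^{-1}\log\epsilon^{-1}$, we have $K\epsilon^{-2/K}=(e^{2\lambda}/\lambda)\log\epsilon^{-1}$. This gives the counterpart of Corollary 4.1.

**Corollary 5.1** *Under Assumptions 2.1, 2.2 and 2.4, a WCC of $\mathcal O(\log\epsilon^{-1})$ can be guaranteed by $K(\epsilon)$-rules, for all values of the problem constants, if and only if $K(\epsilon)=\Omega(\log\epsilon^{-1})$ as $\epsilon\to0$.*

**Remark 5.1** For $r_k\equiv0$, the runs in Theorems 4.2 and 5.2 satisfy the hypotheses of Corollaries 3.2 and 4.2 of [12], respectively. The constants on which those bounds depend, including the initial gap in $\max_if_i$, are controlled uniformly in $\epsilon$. The runs nevertheless take $\Omega(\epsilon^{-2})$ iterations. Those corollaries therefore do not hold as worst-case bounds for $m=2$.

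## 6 Conclusions

We determined how the WCC of TRMP, under a Cauchy-type decrease condition, depends on the number $K$ of reference points available to a deterministic rule. The order is $\epsilon^{-2^K/(2^K-1)}$ for convex objectives with a bounded level set, and $K\epsilon^{-2/K}$ for strongly convex objectives when $K\le\log\epsilon^{-1}$. Resetting the reference point to the current objective vector at prescribed criticality thresholds is optimal up to a constant factor.

The lower bounds use a dimension that grows with $\epsilon^{-1}$. They do not cover randomized rules, or steps required to minimize $m_k$ over the whole trust region. The convex bound for Pareto–Cauchy steps also uses a growing number of objectives. Whether it can be improved for fixed $m$ and $K\ge2$ remains open.
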